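\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{myprop}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\rr}{\mathbf r}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\m}{\mathbf m}
\newcommand{\ba}{\mathbf a}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}

\title{Finding a Locally Optimal $L_1$-norm Principal Component Is PLS-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L_1$-norm principal component of $N$ samples of dimension $D$ is NP-hard to compute, so practical methods settle for a local maximum. We prove that this concession does not make the problem tractable in the worst case. For one component and integer data written in binary, finding any exact local maximum, or any fixed point of the standard sign iteration, is complete for PLS, the class of polynomial local search problems. The same follows for local maximization of a convex quadratic function over a cube. Our reduction also trades dimension for sample size. Assuming that locally maximal cuts of weighted graphs of degree at most five require exponential time, the exponent of the running time in fixed dimension must grow like a positive power of $D$, even for a local maximum. The hard data necessarily have samples of very different magnitudes: if $\kappa$ is the ratio of the largest to the smallest sample norm, then $N^2\kappa^2/4$ sign changes suffice. Under the same assumption, no algorithm that is otherwise polynomial has subpolynomial dependence on $\kappa$.
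\end{abstract}

\section{Introduction}

Principal components that maximize the $L_1$ norm of the projected data respond less to outliers than those given by the singular-value decomposition. Their drawback is computational. Markopoulos, Karystinos, and Pados \cite{MKP} showed that the optimal component of $\X\in\mathbb R^{D\times N}$ is NP-hard to find in general (see also \cite{MT}) and computed it in time $\mathcal O(N^D)$ for fixed $D$. Both findings have since been reinforced. Approximation beyond the factor $\sqrt{2/\pi}$ is NP-hard \cite{BRS}, and under the Exponential Time Hypothesis the exponent must grow almost linearly with $D$ \cite{DJ}.

These results concern the global optimum. The algorithms in common use ask for much less. They alternate between a direction and a vector of signs until the two agree \cite{Kwak,Nie}, or they change one sign at a time \cite{BF}. The absence of bounds on the effort of the alternating methods was pointed out in \cite{MKP}. Later analyses establish finite or linear convergence, with constants that depend on the data \cite{KK,WLS,Yang}. They leave a basic question open: can \emph{any} algorithm reach a local maximum in polynomial time?

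We show that it cannot, unless every polynomial local search problem can be solved in polynomial time. Already for a single component, finding an exact local maximum is PLS-complete. The result is independent of the algorithm, the initialization, and the treatment of ties. It also settles the complexity of local minimization of a concave quadratic function over a box.

The same reduction addresses the fixed-dimension regime of \cite{MKP}. One might hope that a local maximum costs $f(D)$ times a fixed polynomial in the input length. We prove that the exponent must instead grow like a power of $D$, unless locally maximal cuts in weighted graphs of degree at most five can be found in subexponential time.

Section II defines the problem. Section III states the results and compares them with earlier work. Section IV constructs the hard data, and Section V concludes.

\section{Problem Statement}

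Let $\X=[\x_1\;\ldots\;\x_N]\in\mathbb Z^{D\times N}$ have nonzero columns, with entries written in binary. Its $L_1$ principal component maximizes $\|\X^T\rr\|_1$ over $\|\rr\|_2=1$. As observed in \cite{MKP}, for one component the algorithms of \cite{Kwak} and \cite{Nie} both reduce to
\begin{equation}
\bb\leftarrow\sgn(\X^T\X\bb),\qquad \bb\in\{\pm1\}^N.
\label{eq:iter}
\end{equation}
We call $\bb\in\{\pm1\}^N$ a \emph{fixed point} if
\begin{equation}
b_n\,\x_n^T\X\bb\ge0,\qquad n=1,\ldots,N.
\label{eq:fixed}
\end{equation}
This covers every choice of $\sgn(0)\in\{\pm1\}$. A fixed point is \emph{strict} if all $N$ inequalities are strict. The following elementary fact lets us represent local maxima by sign vectors.

\begin{myprop}
\label{prop:local}
The local maxima of $\|\X^T\rr\|_1$ on the unit sphere are exactly the vectors $\X\bb/\|\X\bb\|_2$ with $\bb$ a strict fixed point.
\end{myprop}

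\begin{proof}
Put $f(\rr)=\|\X^T\rr\|_1$ and let $\rr$ be a local maximum. Suppose $\x_n^T\rr=0$ and let $\mathbf d=\x_n/\|\x_n\|_2$. By convexity of the other terms,
$f(\rr+t\mathbf d)+f(\rr-t\mathbf d)\ge2f(\rr)+2t\|\x_n\|_2$ for $t>0$. Normalizing the two points costs only $\mathcal O(t^2)$, a contradiction. Hence $\bb=\sgn(\X^T\rr)$ has no ties, and $f$ is the linear function $\rr^T\X\bb>0$ nearby. This forces $\rr=\X\bb/\|\X\bb\|_2$, so $\bb$ is a strict fixed point. Conversely, if $\bb$ is a strict fixed point, then $f$ equals that linear function near its maximizer on the sphere.
\end{proof}

The class PLS \cite{JPY} consists of the search problems with solutions of polynomial length in which an initial solution, the value of a solution, and a better neighbor (if there is one) are computable in polynomial time. The task is to find a solution with no better neighbor. A reduction maps instances forward and solutions backward in polynomial time.

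A cut of a weighted graph is \emph{locally maximal} if moving one vertex to the other side never increases its weight. The only external theorem used in our proofs is due to Els\"asser and Tscheuschner \cite{ET}, who strengthened \cite{SY}:
\begin{quote}
Finding a locally maximal cut in a graph of maximum degree five with positive integer edge weights is PLS-complete.
\end{quote}
We say that such a graph has \emph{size $\ell$} if it has at most $\ell$ vertices and total weight less than $2^\ell$. Our two quantitative lower bounds use the following assumption.
\begin{quote}
(H) For some $\gamma>0$, no algorithm finds a locally maximal cut in all such graphs of size $\ell$ in time $\mathcal O(2^{\gamma\ell})$.
\end{quote}
This is a local-search analogue of the Exponential Time Hypothesis, and we do not claim that it follows from that hypothesis. PLS-completeness does not depend on (H).

\section{The Locally Optimal $L_1$-norm Principal Component}

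\subsection{Hardness of the Problem and a Single-sign Algorithm}

Our main result is the reduction below. The parameter $k$ controls the trade between dimension and sample size.

\begin{myprop}
\label{prop:main}
There is an absolute constant $C$ with the following property. Given a graph of maximum degree five and size $\ell$, and an integer $2\le k\le\ell$, one can construct in time $(k2^{\ell/k})^C$ an integer matrix $\X$ with nonzero columns such that
\[
D\le k^C,\qquad N\le(k2^{\ell/k})^C,\qquad \max_{i,n}|X_{i,n}|\le2^{C(\ell+k\log_2k)}.
\]
Every fixed point of $\X$ is strict. From any fixed point one can compute a locally maximal cut within the same time bound.
\end{myprop}

The proof occupies Section IV. We first draw the consequences.

\begin{myprop}
\label{prop:pls}
The following problems are PLS-complete:
(i) finding a local maximum of $\|\X^T\rr\|_1$ on the unit sphere;
(ii) finding a fixed point of \eqref{eq:iter};
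(iii) finding a local maximum of a convex quadratic function with rational coefficients on $[-1,1]^N$.
\end{myprop}

\begin{proof}
Changing the sign $b_n$ increases $\|\X\bb\|_2^2$ by
\begin{equation}
4\|\x_n\|_2^2-4b_n\x_n^T\X\bb.
\label{eq:gain}
\end{equation}
A sign vector that no single change improves is therefore a strict fixed point, so (i) and (ii) are in PLS. For (iii), take a vertex that no single change improves. Along a coordinate with positive second derivative, the inward derivative is strictly negative. By convexity, every other coordinate enters only through a linear term, which is already maximized. The vertex is thus a local maximum.

Hardness of (i) and (ii) follows from Propositions \ref{prop:local} and \ref{prop:main} with $k=\ell$. For (iii), the function $\|\X\bb\|_2^2$ is strictly convex along each coordinate. Its local maxima on the cube are therefore vertices, and they satisfy \eqref{eq:fixed}.
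\end{proof}

Let $|\X|$ denote the encoding length of the data and let $\kappa=\max_n\|\x_n\|_2/\min_n\|\x_n\|_2$.

\begin{myprop}
\label{prop:quant}
A local maximum can be reached from any sign vector with at most $N^2\kappa^2/4$ single sign changes. Under (H), no algorithm finds a fixed point in time
\[
f(D)\,|\X|^{o(D^{1/C})}\qquad\text{or in time}\qquad|\X|^{\mathcal O(1)}\kappa^{o(1)},
\]
whatever the function $f$.
\end{myprop}

\begin{proof}
Repeatedly change one sign with $b_n\x_n^T\X\bb\le0$. By \eqref{eq:gain}, each change gains at least $4\min_n\|\x_n\|_2^2$, while $\|\X\bb\|_2^2\le N^2\max_n\|\x_n\|_2^2$. The process ends at a strict fixed point.

For the first lower bound, fix a large $k$ in Proposition \ref{prop:main}. Then $D^{1/C}\le k$, and the algorithm finds a locally maximal cut in time $f'(k)\,2^{\ell\cdot o(k)/k}$ for some function $f'$. This contradicts (H). For the second, take $k=\lceil\ell/\log_2\ell\rceil$. Then $|\X|=\ell^{\mathcal O(1)}$. Since the columns are nonzero integer vectors, $\kappa=2^{\mathcal O(\ell)}$. The resulting time is $2^{o(\ell)}$.
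\end{proof}

\subsection{Existing Approaches in Literature}

The bit-flipping algorithm of \cite{BF} stops when \eqref{eq:gain} is nonpositive for every $n$. That condition is stronger than \eqref{eq:fixed}, and its hardness follows directly from \cite{SY}: when $\X^T\X$ is a graph Laplacian, $\|\X\bb\|_2^2$ is four times the weight of a cut. The same reduction says nothing about local maxima on the sphere. For a Laplacian, $b_n\x_n^T\X\bb$ is twice the cut weight at vertex $n$. Hence \emph{every} cut is a fixed point, and two-coloring a spanning tree of a connected graph gives a strict one.

The obstacle is the term $\|\x_n\|_2^2$ inside \eqref{eq:fixed}, through which each sample supports its own current sign. It cannot be removed, because $\X^T\X$ is positive semidefinite. It acts as friction and conceals improvements that are small compared with the sample's interactions.

For continuous problems, Pardalos and Vavasis \cite{PV} asked for the complexity of finding a local minimum of a quadratic program. Ahmadi and Zhang \cite{AZ} proved NP-hardness for general quadratic functions over polytopes. Fearnley, Goldberg, Hollender, and Savani \cite{FGHS} proved that finding a Karush--Kuhn--Tucker point of a general quadratic function over a box is complete for CLS, a subclass of PLS. Neither result covers the semidefinite case of Proposition \ref{prop:pls}.

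Our construction borrows several ideas. Comparing a stored solution with a candidate through two copies of a circuit goes back to \cite{Krentel,SY}. Skopalik and V\"ocking \cite{SV} treated the bits of an objective separately to obtain large relative improvements in congestion games. Penalty terms that evaluate a circuit and pass derivatives backward are central to \cite{FGHS}, and penalties built from a convex function and its conjugate appear in \cite{GAE}. What we add is a chain of stored solutions in which each variable interacts only at nearly its own scale. This allows the friction to be made negligible at all scales with polynomially many samples, while the variables that make decisions remain discrete.

\section{Construction of the Data Matrix}

We first show that $L_1$ data can represent any potential function whose terms are locally comparable in size. We then rewrite the cut problem as a chain of comparisons with small ranges, and build a potential for that chain.

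\subsection{From Balanced Potentials to Data Matrices}

Consider variables $y_1,\ldots,y_n$. Each $y_v$ lies in an interval $[l_v,h_v]$ with integer endpoints $l_v<h_v$ and is either \emph{continuous} or \emph{discrete} (integer-valued). Each has an integer \emph{tolerance} $\eta_v\ge4$. A \emph{potential} is a function
\begin{equation}
\Phi(\y)=\sum_{u<v}c_{uv}y_uy_v+\sum_vG_v(y_v),
\label{eq:pot}
\end{equation}
where the $c_{uv}=c_{vu}$ are integers and each $G_v'$ is an explicitly given, rational, continuous piecewise-linear function. For an integer $\Gamma\ge2$, the potential is \emph{$\Gamma$-balanced} if:
\begin{itemize}
\item[(B1)] $|l_v|,|h_v|\le\Gamma$, and each of $\sum_{u\ne v}|c_{uv}|$, $\max|G_v'|$, and the Lipschitz constant of $G_v'$ is at most $\Gamma\eta_v$;
\item[(B2)] $c_{uv}=0$ when $u$ and $v$ are both discrete, and $G_v$ is concave when $v$ is discrete.
\end{itemize}
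The tolerances of different variables may differ by exponential factors.

A point $\y$ is \emph{stable} if the following hold. For continuous $v$, we have $\partial_v\Phi\le\eta_v$ unless $y_v=h_v$, and $\partial_v\Phi\ge-\eta_v$ unless $y_v=l_v$. For discrete $v$, no feasible change of $y_v$ by $\pm1$ increases $\Phi$ by more than $\eta_v$.

\begin{myprop}
\label{prop:embed}
Given a $\Gamma$-balanced potential, one can construct an integer matrix $\X$ with nonzero columns, $D\le n^2+1$, $N\le32n\Gamma^3+1$, and entries of magnitude $(n\Gamma\max_v\eta_v)^{\mathcal O(1)}$. Every fixed point of $\X$ is strict and determines a stable point. Construction and decoding take time polynomial in $\Gamma$ and the description of the potential.
\end{myprop}

\begin{proof}
\emph{1) A sum of squares.} For each pair with $c_{uv}\ne0$, name its members so that $u$ is continuous. Choose a power of two $\alpha$ with $\Gamma|c_{uv}|\le\alpha^2<4\Gamma|c_{uv}|$, and form
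\[
\Big(\alpha y_u+\frac{c_{uv}}{2\alpha}y_v\Big)^2.
\]
For each continuous $v$, also form $(\alpha y_v)^2$, with $\alpha$ a power of two and $\Gamma\eta_v\le\alpha^2<4\Gamma\eta_v$. The sum of these at most $n^2$ squares is
\[
q_0(\y)=\sum_{u<v}c_{uv}y_uy_v+\sum_v\mu_vy_v^2.
\]
By (B1), $\mu_v\le\eta_v/4$ for discrete $v$, and $\Gamma\eta_v\le\mu_v\le8\Gamma^2\eta_v$ for continuous $v$. In both cases $\widehat G_v(y)=G_v(y)-\mu_vy^2$ is concave, and $\Phi=q_0+\sum_v\widehat G_v$.

\emph{2) Unary coding.} Let $\delta_v=1$ for discrete $v$ and $\delta_v=1/(16\Gamma^2)$ for continuous $v$. Introduce bits $p_{v,i}\in\{0,1\}$, $1\le i\le(h_v-l_v)/\delta_v$, and set
\[
y_v=l_v+\delta_v\sum_ip_{v,i},\qquad
\lambda_{v,i}=\left\lfloor\frac{\widehat G_v(l_v+i\delta_v)-\widehat G_v(l_v+(i-1)\delta_v)}{\delta_v}\right\rfloor.
\]
By concavity, $\lambda_{v,i}$ is nonincreasing in $i$. Define the convex quadratic function
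\[
q(\mathbf p)=q_0(\y)+\sum_{v,i}\delta_v\lambda_{v,i}p_{v,i},\qquad
\frac{\partial q}{\partial p_{v,i}}=\delta_v\big(\partial_vq_0(\y)+\lambda_{v,i}\big).
\]
Suppose that
\begin{equation}
(2p_{v,i}-1)\,\partial q/\partial p_{v,i}\ge0\quad\text{for all }v,i.
\label{eq:kkt}
\end{equation}
Let exactly $j$ of the bits of $v$ equal one. If $y_v<h_v$, some bit with $i\le j+1$ is zero, so $\partial_vq_0+\lambda_{v,j+1}\le0$. If $y_v>l_v$, some bit with $i\ge j$ is one, so $\partial_vq_0+\lambda_{v,j}\ge0$. Consequently, a feasible change of $y_v$ by $\pm\delta_v$ increases $\Phi$ by at most $\delta_v(\mu_v\delta_v+1)$.

For discrete $v$, this is at most $\eta_v/4+1\le\eta_v$. For continuous $v$, the derivative in a feasible direction is at most
\[
\mu_v\delta_v+1+\Gamma\eta_v\delta_v/2\le\eta_v/2+1+\eta_v/32\le\eta_v.
\]
Thus \eqref{eq:kkt} implies that $\y$ is stable.

\emph{3) Removing the linear term.} Put $\boldsymbol\beta=2\mathbf p-\mathbf 1$. After multiplication by an integer square that clears denominators,
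\[
q=\|\mathbf A\boldsymbol\beta\|_2^2+2\mathbf f^T\boldsymbol\beta+\text{constant},
\]
where $\mathbf A$ and $\mathbf f$ are integral and $\mathbf A$ has at most $n^2$ rows. The denominators come only from $\Gamma$ and the powers of two above, so the entries have the claimed size. Let $\mathbf g=\mathbf f+\frac12\mathbf 1$ and $Z=2\|\mathbf g\|_1$, and define
\[
\X=\begin{bmatrix}Z&\mathbf g^T/Z\\ \mathbf 0&\mathbf A\end{bmatrix},
\]
with columns numbered from zero. Since \eqref{eq:fixed} is invariant under negation, consider $\bb=(1,\boldsymbol\beta)$. Then $\x_0^T\X\bb=Z^2+\mathbf g^T\boldsymbol\beta>0$. For $i\ge1$,
\[
\x_i^T\X\bb=(\mathbf A^T\mathbf A\boldsymbol\beta+\mathbf f)_i+\frac12+\frac{g_i\,\mathbf g^T\boldsymbol\beta}{Z^2}.
\]
The first term is an integer and the last has magnitude at most $1/4$. The sum is therefore never zero. If it is positive the integer is nonnegative, and if it is negative so is the integer. Every fixed point is thus strict and satisfies \eqref{eq:kkt}. Multiplying $\X$ by $2Z$ makes it integral and preserves its fixed points.
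\end{proof}

\subsection{A Chain of Small Comparisons}

Fix the graph and $k$, and put
\[
Q=2^{\lceil\ell/k\rceil+\lceil2\log_2k\rceil}.
\]
Then $Q\ge k^2$ and $Q^k\ge2^\ell$. Split the vertices into $k$ blocks of at most $\lceil\ell/k\rceil$ vertices. A word $\z\in\{0,\ldots,Q-1\}^k$ represents a cut: each digit lists the sides of one block, and unused bits are ignored. Let $V(\z)<Q^k$ be its weight. Let $\operatorname{next}(\z)$ be a heavier cut obtained by moving one vertex, or $\z$ itself if there is none. The choice of vertex is specified in Proposition \ref{prop:small}.

For $0\le j\le k$, let $V_j(\z)=\lfloor V(\z)/Q^{k-j}\rfloor$ be the number formed by the first $j$ digits of the weight. For $1\le j\le k$, define the \emph{score}
\[
\phi_j(\z,\z')=
\begin{cases}
-1,&V_{j-1}(\z')<V_{j-1}(\z),\\
\text{the $j$th digit of }V(\z'),&V_{j-1}(\z')=V_{j-1}(\z),\\
Q,&V_{j-1}(\z')>V_{j-1}(\z).
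\end{cases}
\]
It is nondecreasing in $V(\z')$. Given words $\z_1,\ldots,\z_k$, put $\z_0=\mathbf 0$ and $\z_{k+1}=\operatorname{next}(\z_k)$. The \emph{proposal} $\mathbf T_j$ is the heavier of $\z_{j-1}$ and $\z_{j+1}$, with ties going to the former.

\begin{myprop}
\label{prop:chain}
If
\begin{equation}
\phi_j(\z_{j-1},\z_j)\ge\phi_j(\z_{j-1},\mathbf T_j),\qquad j=1,\ldots,k,
\label{eq:chain}
\end{equation}
then $\z_k$ is a locally maximal cut.
\end{myprop}

\begin{proof}
By monotonicity, \eqref{eq:chain} remains true with either $\z_{j-1}$ or $\z_{j+1}$ in place of $\mathbf T_j$. We show by induction that $V_{j-1}(\z_j)=V_{j-1}(\z_{j-1})$ for $1\le j\le k$. For $j=1$, both sides are zero.

If the equality holds for $j$, then $\phi_j(\z_{j-1},\z_j)$ is the $j$th digit of $V(\z_j)$ and is less than $Q$. Since $\z_{j+1}$ scores no higher,
\begin{equation}
V_j(\z_{j+1})\le V_j(\z_j).
\label{eq:prefix}
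\end{equation}
If $j<k$, we also have $\phi_{j+1}(\z_j,\z_{j+1})\ge\phi_{j+1}(\z_j,\z_j)\ge0$, which gives the reverse inequality and completes the induction. For $j=k$, \eqref{eq:prefix} reads $V(\operatorname{next}(\z_k))\le V(\z_k)$.
\end{proof}

Scores and proposals will be evaluated by circuits. A \emph{gate} applies an integer-valued table $\theta$, defined on an interval of integers, to an integer affine form $\xi$ in the inputs and the outputs of earlier gates. The outputs of the circuit are integer affine forms in the gate outputs. A circuit is \emph{small} if it has constant depth and $k^{\mathcal O(1)}$ gates, and all coefficients, table arguments, and table values have magnitude $Q^{\mathcal O(1)}$.

\begin{myprop}
\label{prop:small}
The functions $\phi_j$ and $\mathbf T_j$ have small circuits, constructible in time $Q^{\mathcal O(1)}$.
\end{myprop}

\begin{proof}
One gate computes any function of a constant number of digits whose values are $Q^{\mathcal O(1)}$, since the digits can be packed into one number in base $Q$. One gate also computes the AND or the OR of $k^{\mathcal O(1)}$ bits.

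The weight $V$ is a sum of at most $k^2$ terms, each depending on at most two blocks. Every digit of every term is one gate. In each digit position, the sum over the terms is less than $k^2Q\le Q^2$, and two gates split it into a low and a high digit. This expresses $V$ as the sum of two numbers in base $Q$. A carry enters a position exactly when some lower position generates it and all positions in between propagate it, which is an OR of ANDs. So the digits of $V$ have a small circuit. Lexicographic comparison is also an OR of ANDs. This gives $\phi_j$ and the heavier of two words.

Finally, the effect of moving a vertex depends on at most six blocks. For each set $I$ of at most six blocks, one gate reports whether there is an improving vertex whose closed neighborhood lies in these blocks. Define $\operatorname{next}$ by taking the first $I$ that reports one, and the first such vertex. The indicator that $I$ is first is an AND. Its product with the resulting change of a given digit is one gate. Summing these products over $I$ and adding $\z$ gives $\operatorname{next}(\z)$.
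\end{proof}

From now on, $a\lesssim b$ means $a\le Q^{\mathcal O(1)}b$ with an absolute exponent. We extend each table to the real line by linear interpolation, keeping it constant beyond its ends. A small circuit then computes a function of real inputs with Lipschitz constant $\lesssim1$. We keep the names $\phi_j$ and $\mathbf T_j$ for these extensions. The last table of $\phi_j$ is chosen with values in $[-1,Q]$, so $\phi_j\in[-1,Q]$ on all real inputs.

\subsection{Circuits as Potentials}

The next construction evaluates a circuit inside a potential. Its essential property is that a circuit whose output is unused exerts almost no force on its inputs.

Take a small circuit whose inputs are constants or continuous variables in $[0,Q-1]$. Let the integer $L\lesssim1$ bound the Lipschitz constants of its tables. For a gate $g$, the function
\[
h_g(s)=(L+1)s+\theta_g(s)
\]
has slopes in $[1,2L+1]$. Let $H_g$ and $H_g^*$ be antiderivatives of $h_g$ and $h_g^{-1}$. Introduce continuous variables $s_g,w_g$, and represent the output of $g$ everywhere by the linear form $o_g=w_g-(L+1)s_g$.

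Choose ranges in order of increasing depth. Let $s_g\in[-R_g,R_g]$, where the integer $R_g$ exceeds by one the largest possible $|\xi_g|$. Let $w_g\in[h_g(-R_g-1),h_g(R_g+1)]$. Since the depth is constant, all ranges are $\lesssim1$. Define
\begin{equation}
\Psi=-\sum_g\Big[\tfrac12(s_g-\xi_g)^2+H_g(s_g)+H_g^*(w_g)-s_gw_g\Big].
\label{eq:psi}
\end{equation}
This has the form \eqref{eq:pot}. Let $O_1,O_2,\ldots$ be the affine forms that represent the outputs of the circuit.

\begin{myprop}
\label{prop:circuit}
Let $\Phi=A\Psi+\Phi'$, where $\Phi'$ depends on the gate variables only through the $O_i$, and let the gate variables have tolerance $\eta$. At a stable point, define the \emph{load}
\[
\rho=\eta+\sum_i|\partial\Phi'/\partial O_i|.
\]
There is an absolute constant $C_0$ such that, if $\rho\le Q^{-C_0}A$, then
\begin{itemize}
\item[(a)] $|A\,\partial\Psi/\partial y|\lesssim\rho$ for every input variable $y$;
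\item[(b)] each $O_i$ differs by $\lesssim\rho/A$ from the true output on the current real inputs.
\end{itemize}
\end{myprop}

\begin{proof}
Let $f_g$ be the derivative with respect to $o_g$ of the terms that use the output of $g$. It is a linear combination, with coefficients of magnitude $\lesssim1$, of the numbers $\partial\Phi'/\partial O_i$ and $A(s_{g'}-\xi_{g'})$ for later gates $g'$. Dropping the subscript,
\begin{align*}
\partial_w\Phi&=-A\big(h^{-1}(w)-s\big)+f,\\
\partial_s\Phi&=-A(s-\xi)+A\big(w-h(s)\big)-(L+1)f.
\end{align*}
Suppose that $(3L+3)(|f|+\eta)<A$. At the upper end of the range of $w$, we would have $h^{-1}(w)-s\ge1$ and $\partial_w\Phi<-\eta$, contrary to stability. The lower end is excluded in the same way. Hence $|\partial_w\Phi|\le\eta$, and
\begin{equation}
A|w-h(s)|\le(2L+1)(|f|+\eta).
\label{eq:w}
\end{equation}
At the upper end of the range of $s$, we would have $s-\xi\ge1$ and, by \eqref{eq:w}, $\partial_s\Phi<-\eta$. The lower end is again symmetric. Hence $|\partial_s\Phi|\le\eta$, and
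\begin{equation}
A|s-\xi|\le(3L+2)(|f|+\eta).
\label{eq:s}
\end{equation}

Now proceed from the last layer to the first. In the last layer $|f_g|\lesssim\rho$, and by \eqref{eq:s} each further layer loses a factor $Q^{\mathcal O(1)}$. The depth is constant. So, for large enough $C_0$, the supposition holds at every gate and $|f_g|\lesssim\rho$ throughout.

Part (a) follows because $A\,\partial\Psi/\partial y$ is a combination of the numbers $A(s_g-\xi_g)$. For (b), \eqref{eq:w} and \eqref{eq:s} give
\[
|o_g-\theta_g(\xi_g)|\le|w_g-h_g(s_g)|+L|s_g-\xi_g|\lesssim\rho/A.
\]
Propagating these errors forward through the layers loses another factor $Q^{\mathcal O(1)}$.
\end{proof}

\subsection{The Potential of the Chain}

Let the integer $1\le L_0\lesssim1$ be a Lipschitz constant, with respect to the $L_1$ norm of the inputs, for every $\phi_j$ and every coordinate of every $\mathbf T_j$. Let $d(\z)$ be the $L_1$ distance from $\z$ to $\mathbb Z^k$. We penalize nonintegral words by using
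\[
S_j(\z,\z')=\phi_j(\z,\z')-40L_0(Q+2)\,d(\z').
\]
This function has a small circuit, because the interpolated parity table, applied to $2z$, returns twice the distance from $z\in[0,Q-1]$ to $\mathbb Z$.

Each \emph{level} $j=1,\ldots,k$ has the following variables:
\begin{itemize}
\item a continuous stored word $\m_j$ and a continuous candidate $\ba_j$, both in $[0,Q-1]^k$;
\item continuous slacks $\bu_j^+,\bu_j^-\in[0,Q]^k$;
\item a discrete word $\bt_j\in\{0,\ldots,Q-1\}^k$ and a discrete switch $\sigma_j\in\{0,1\}$.
\end{itemize}
Set $\m_0=\mathbf 0$. Level $j$ also has three circuits with separate gate variables. The first evaluates $S_j(\m_{j-1},\m_j)$ and has output form $O_j^0$. The second evaluates $S_j(\m_{j-1},\ba_j)$ and has output form $O_j^1$. The third evaluates $\mathbf T_j$ on the stored words and has output forms $\boldsymbol\tau_j$. It reads $\m_{j-1},\m_{j+1}$ if $j<k$, and $\m_{k-1},\m_k$ if $j=k$. Let $\Psi_j$ be the sum of the three functions \eqref{eq:psi}.

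Let $\eps=Q^{-C_1}$, where $C_1$ is a sufficiently large absolute integer. The factors hidden in $\lesssim$ do not depend on $C_1$. Put
\[
W_j=\eps^{-2(k-j)-8},\qquad\eta_j=\eps^7W_j,\qquad\mathbf e_j=\m_j-\ba_j-\bu_j^++\bu_j^-,
\]
so that $W_{j+1}=\eps^2W_j$. Every variable of level $j$ has tolerance $\eta_j$. The potential is
\begin{equation}
\begin{split}
\Phi=\sum_{j=1}^kW_j\Big[\;&\eps^{-1}\Psi_j+(1-\sigma_j)O_j^0+\sigma_j\big(O_j^1-\tfrac12\big)\\
&-\tfrac{\eps}{2}\|\mathbf e_j\|_2^2-\eps\,\sigma_j\mathbf 1^T(\bu_j^++\bu_j^-)
-\tfrac{\eps^4}{2}\|\bt_j-\boldsymbol\tau_j\|_2^2-\tfrac{\eps^5}{2}\|\ba_j-\bt_j\|_2^2\Big].
\end{split}
\label{eq:phi}
\end{equation}
When $\sigma_j=0$, the stored word is scored, the slacks are free, and the candidate follows the proposal. When $\sigma_j=1$, the candidate is scored, the slacks are penalized, and the stored word follows the candidate.

\begin{myprop}
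\label{prop:stable}
At every stable point of \eqref{eq:phi}, the words $\z_j$ obtained by rounding the $\m_j$ to nearest integers satisfy \eqref{eq:chain}.
\end{myprop}

\begin{proof}
The loads of the two score circuits of level $j$ are $(1-\sigma_j)W_j+\eta_j$ and $\sigma_jW_j+\eta_j$. Since all ranges are $\lesssim1$, the load of the proposal circuit is $\lesssim\eps^4W_j$. Proposition \ref{prop:circuit} therefore applies to every circuit, with $A=W_j/\eps$. In particular, all output forms are correct up to an error $\lesssim\eps$. In steps 1 and 2 we fix $j$ and write $m,a,t,u^\pm,e$ for one coordinate of the corresponding vectors.

\emph{1) Every switch is zero.} Suppose $\sigma_j=1$. We list the circuits that can read $\m_j$:
\begin{itemize}
\item the first score circuit of level $j$, with load $\eta_j$;
\item the circuits of level $j+1$, with loads $\lesssim W_{j+1}=\eps^2W_j$;
\item the proposal circuit of level $j-1$, with load $\lesssim\eps^4W_{j-1}=\eps^2W_j$;
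\item if $j=k$, the proposal circuit of level $k$, with load $\lesssim\eps^4W_j$.
\end{itemize}
By Proposition \ref{prop:circuit}(a),
\[
\partial_m\Phi=-\eps W_je+\Delta,\quad|\Delta|\lesssim\eps^2W_j,\qquad
\partial_{u^\pm}\Phi=\eps W_j(\pm e-1).
\]
If $\eps W_je>|\Delta|+\eta_j$, stability forces $m=0$ and $u^-=0$. Then $e=-a-u^+\le0$, a contradiction. If $\eps W_je<-|\Delta|-\eta_j$, it forces $m=Q-1$ and $u^+=0$, so $e\ge0$, again a contradiction. Hence $|e|\lesssim\eps$.

Both slack derivatives are now below $-\eta_j$, so $u^+=u^-=0$. It follows that $\|\m_j-\ba_j\|_1\lesssim\eps$ and thus $|O_j^0-O_j^1|\lesssim\eps$. Changing $\sigma_j$ to zero gains
\[
W_j\big(O_j^0-O_j^1+\tfrac12\big)>\eta_j,
\]
contrary to stability.

\emph{2) Every candidate is close to $\bt_j$.} With $\sigma_j=0$, we have $\partial_{u^\pm}\Phi=\pm\eps W_je$. If $\eps W_je>\eta_j$, then $u^+=Q$ and $u^-=0$, which makes $e$ negative. The opposite case is symmetric, so $\eps W_j|e|\le\eta_j$. The only circuit that reads $\ba_j$ has load $\eta_j$. Therefore
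\[
\partial_a\Phi=-\eps^5W_j(a-t)+\Delta',\qquad|\Delta'|\lesssim\eps^7W_j.
\]
Moving $a$ toward $t$ is always feasible. Stability thus gives $\|\ba_j-\bt_j\|_1\lesssim\eps^2$.

\emph{3) Every stored word is nearly integral.} Changing $\sigma_j$ to one gains at most $\eta_j$, that is,
\[
O_j^1-\tfrac12-O_j^0-\eps\,\mathbf 1^T(\bu_j^++\bu_j^-)\le\eps^7.
\]
Use step 2, the accuracy of the output forms, and $d(\bt_j)=0$. For large enough $C_1$, we obtain
\begin{equation}
\phi_j(\m_{j-1},\m_j)-40L_0(Q+2)\,d(\m_j)\ge\phi_j(\m_{j-1},\bt_j)-0.6.
\label{eq:score}
\end{equation}
Since $\phi_j\in[-1,Q]$, this gives $d(\m_j)\le1/(40L_0)$ at every level. Replacing the stored words by their roundings therefore changes each $\phi_j$, and each coordinate of each $\mathbf T_j$, by at most $0.05$.

\emph{4) Every $\bt_j$ is the correct proposal.} Let $\mathbf T_j$ now be evaluated on the rounded words. Each coordinate of $\boldsymbol\tau_j$ is within $0.1$ of the corresponding digit of $\mathbf T_j$. If $\bt_j$ differed from $\mathbf T_j$ in some coordinate, a unit step toward $\mathbf T_j$ would gain at least
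\[
W_j(0.4\,\eps^4-Q\eps^5)>\eta_j.
\]
Hence $\bt_j=\mathbf T_j$. By \eqref{eq:score},
\[
\phi_j(\z_{j-1},\z_j)\ge\phi_j(\z_{j-1},\mathbf T_j)-0.7.
\]
Both scores are integers, so \eqref{eq:chain} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The function \eqref{eq:phi} has the form \eqref{eq:pot}, with $n=k^{\mathcal O(1)}$ variables and integer coefficients $c_{uv}$. It can be written down in time $Q^{\mathcal O(1)}$.

No product of two distinct discrete variables occurs. The separable term of a switch is linear, and that of a coordinate of $\bt_j$ is a concave quadratic. So (B2) holds.

A variable of level $j$ occurs only in the terms of levels $j-1$, $j$, and $j+1$. The three quantities in (B1) are therefore $\lesssim\eps^{-3}W_j=\eps^{-10}\eta_j$, and all ranges are $\lesssim1$. Hence the potential is $\Gamma$-balanced with $\Gamma=Q^{\mathcal O(1)}$. Moreover, $4\le\eta_j\le Q^{\mathcal O(k)}$.

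Proposition \ref{prop:embed} gives, in time $Q^{\mathcal O(1)}$, a matrix with $D=k^{\mathcal O(1)}$, $N=Q^{\mathcal O(1)}$, and entries of magnitude $Q^{\mathcal O(k)}$. Since $Q\le4k^22^{\ell/k}$, these are the claimed bounds. Every fixed point is strict and determines a stable point. By Propositions \ref{prop:stable} and \ref{prop:chain}, rounding $\m_k$ at that point gives a locally maximal cut.
\end{proof}

\section{Conclusions}

Finding an exact local maximum of the single-component $L_1$ criterion is as hard as any polynomial local search problem. Under (H), the dependence of the exponent on the dimension in the algorithm of \cite{MKP} cannot be removed by giving up global optimality. The hardness comes from samples at many different scales, and it disappears when the ratio of the sample norms is polynomially bounded.

The results apply to any multi-component method that must also handle one component, including greedy deflation. They do not establish hardness of the joint problem for a prescribed number $K\ge2$ of components, nor of finding stationary points with fractional signs in $[-1,1]$. We have also made no attempt to optimize the constant $C$.

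\end{document}
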